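\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\rk}{\mathsf{rk}}
\newcommand{\hd}{\mathsf{hd}}
\newcommand{\al}{\mathsf{alph}}
\newcommand{\DA}{\mathbf{DA}}
\newcommand{\one}[1]{\text{$#1$-}\mathsf{thOne}}
\newcommand{\lb}[1]{\mathord{[}_{#1}\,}
\newcommand{\rb}[1]{\,\mathord{]}_{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Multi-Head Rank and the Head Exponents of Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-layer Transformer with hard attention can trade attention heads for Chain of Thought (CoT) steps. We determine this trade-off, up to polylogarithmic factors, for every regular language with a neutral letter. For each such language and each number $r$ of steps, there is a computable rational $\alpha$ such that $n^{\alpha}(\log n)^{O(1)}$ heads decide all inputs of length $n$, while with $o(n^\alpha)$ heads the accuracy on a suitable distribution is at most $1/2+o(1)$. Below the linear regime, $1/\alpha$ is the optimum of a fractional covering problem. For every $r\ge2$, the exponents that occur are exactly $1$ and all the rationals in $[0,1/r]$. Finally, we show that finding the $k$-th one in fewer than $k$ steps takes $\Theta(\log n)$ heads.
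\end{abstract}

\section{Introduction}

Barcel\'o, Kozachinskiy and Steifer~\cite{BKS} extended the rank of Ehrenfeucht and Haussler~\cite{EH} to the \emph{$H$-head rank}, and proved that it counts the CoT steps needed by a single-layer decoder with $H$ hard-attention heads. They also found two tasks, iterated composition and the position of the $k$-th one, on which no constant number of heads saves a step.

We ask how many heads a step is worth. That is, we fix a task and a number $r$ of steps, and study how the required number of heads grows with the input length $n$. Our tasks are the regular languages with a \emph{neutral letter}, a filler token that never affects the answer.

One might expect a short list of growth rates, as in the classifications of regular languages by communication or query complexity. It turns out that already for two steps the list is infinite, although it can be described completely. For instance, there is a regular language that needs $n$ heads for one step, about $n^{2/5}$ heads for two steps, and constantly many for three.

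Our results are as follows.
\begin{itemize}
\item For every regular language $L$ with a neutral letter and every $r$, the number of heads needed for $r$ steps is $n^{\alpha}$ up to a polylogarithmic factor. The \emph{head exponent} $\alpha=\alpha_r(L)$ is rational and can be computed from an automaton for $L$.

\item Allowing errors does not change the exponent. The upper bound is for exact computation, whereas the lower bound gives a distribution on which $H$ heads achieve accuracy at most $1/2+O(H/n^\alpha)$.

\item Either $\alpha_r(L)=1$ for all $r$, or each additional step raises $1/\alpha_r(L)$ by at least $1$. The returns on further steps also cannot diminish much. For example, if $\alpha_2=1/10$, then each later step raises $1/\alpha_r$ by at least $8$.

\item For each $r\ge 2$, the set of head exponents is exactly $\{1\}\cup(\mathbb{Q}\cap[0,1/r])$.

\item For the position of the $k$-th one, $\Omega(\log n)$ heads are needed to save a single step, and $O(\log n)$ heads save all steps but one. The argument in~\cite{BKS} gives a lower bound of order $\log\log n$.
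\end{itemize}

\paragraph{Related work.}
The closest work is~\cite{BKS}, whose model we use. The class $\DA$, which separates linear from sublinear behavior in our main theorem, is a familiar boundary, and we claim no novelty for it. Gavald\`a and Th\'erien~\cite{GT} connected $\DA$ with decision trees of bounded rank. Raymond, Tesson and Th\'erien~\cite{RTT} proved that aperiodic monoids outside $\DA$ have linear communication complexity. Our contribution concerns what happens inside $\DA$ when the number of steps is prescribed.

Classifications of regular languages into finitely many growth rates are known for communication complexity~\cite{TT}, quantum query complexity~\cite{AGS}, and query complexity under a regular promise~\cite{ALP}. We share with these works the practice of pumping idempotent factors. For Transformers, Amiri et al.~\cite{AHRH} bound the CoT length of hard-attention models with a fixed number of heads. Rajaraman, Sundaram and Tesfaye~\cite{RST} count the heads of a softmax layer without CoT. The attention orders in our upper bound are descendants of the lexicographic orders of Hajnal and Spencer~\cite{Spencer}; see also~\cite{GMT}. We know of no earlier determination of the polynomial trade-off between heads and steps for this class of languages.

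\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:schemes} introduces the covering problem. Section~\ref{sec:main} proves that this problem gives the head exponent, and Section~\ref{sec:spectrum} determines which exponents occur. Section~\ref{sec:kth} treats the $k$-th one. Section~\ref{sec:final} lists what remains open.

\section{Multi-Head Rank and Regular Languages}
\label{sec:prelim}

\paragraph{Queries, rounds and heads.}
Write $[n]=\{1,\ldots,n\}$ and fix a finite alphabet $\Sigma$. An \emph{assignment} is a pair $(i,\sigma)\in[n]\times\Sigma$. It is \emph{true} on $w\in\Sigma^n$ if $w_i=\sigma$. An \emph{a-query} is an ordered list of all assignments, and its answer on $w$ is the first true one.

We consider procedures that work in rounds. Each round asks $H$ a-queries at once, and these may depend on the answers from earlier rounds. The \emph{$H$-head rank} $\rk^{(H)}(f)$ of a function $f$ on $\Sigma^n$ is the least number of rounds that suffices to compute $f$. By~\cite[Theorem~2]{BKS}, it equals the least number of CoT steps in which a single-layer decoder with $H$ unique hard-attention heads computes $f$. In that model, the embedding dimension, positional encoding and output function are unrestricted and may depend on $n$. From now on we speak only of rounds and a-queries.

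\begin{definition}
For $r\ge1$, let $\hd_r(f)$ be the least $H\ge1$ with $\rk^{(H)}(f)\le r$. For a language $L\subseteq\Sigma^*$, let $L_n$ denote its indicator function on $\Sigma^n$.
\end{definition}

One a-query can read a given position, so $\hd_r(f)\le n$. One a-query can also find the first (or last) occurrence of a letter $b$ in a given interval, or report that there is none: put the assignments $(i,b)$ from that interval at the front of the list.

\paragraph{Languages.}
A letter $\square\in\Sigma$ is \emph{neutral} for $L$ if $x\square y\in L\iff xy\in L$ for all words $x,y$. All our languages are regular and have a neutral letter. We set $\Gamma=\Sigma\setminus\{\square\}$ and describe a language by its words over $\Gamma$. The set of letters from $\Gamma$ in a word $x$ is $\al(x)$. Padding with $\square$ shows that $\hd_r(L_n)$ is nondecreasing in $n$. Constants in asymptotic notation may depend on $L$ and $r$, and $\widetilde O$ hides a factor $(\log n)^{O(1)}$.

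Let $\eta\colon\Sigma^*\to M$ be the syntactic morphism of $L$. Thus $M$ is a finite monoid, and $\eta(u)=\eta(v)$ exactly when $xuy\in L\iff xvy\in L$ for all $x,y$. Fix $\omega\ge1$ such that all $\omega$-th powers in $M$ are idempotent. We say that $L$ is in $\DA$ if
\begin{equation}
\label{eq:da}
\eta(u^\omega z u^\omega)=\eta(u^\omega)\qquad\text{for all } u,z\in\Gamma^* \text{ with } \al(z)\subseteq\al(u).
\end{equation}
This is one of the standard descriptions of the class~\cite{DGK}, and the only one we use. It is decidable, because the pairs $(\eta(x),\al(x))$ form a finite set that can be computed.

\section{Schemes and Schedules}
\label{sec:schemes}

A scheme describes a letter that decides membership, surrounded by nested zones in which certain letters can be written freely.

\begin{definition}
A \emph{scheme} for $L$ consists of a letter $a\in\Gamma$, words $x_0,\ldots,x_m,y_0,\ldots,y_m\in\Gamma^*$, and sets $A_1,\ldots,A_m\subseteq\Gamma$, such that one of the sets
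\begin{align}
\label{eq:with} &x_0A_1^*x_1\cdots A_m^*x_m\; a\; y_mA_m^*\cdots y_1A_1^*y_0,\\
\label{eq:without} &x_0A_1^*x_1\cdots A_m^*x_m\; y_mA_m^*\cdots y_1A_1^*y_0
\end{align}
is contained in $L$ and the other is disjoint from $L$.
\end{definition}

The two zones $A_i^*$ form \emph{layer} $i$. The letters \emph{inside} this layer are
\[B_i=\al(x_i\cdots x_m\,a\,y_m\cdots y_i).\]
We treat the central letter as an extra layer, with $A_{m+1}=\emptyset$ and $B_{m+1}=\{a\}$.

\begin{definition}
An \emph{$r$-schedule} for a scheme gives each layer $i\in[m]$ a \emph{lifetime} $\tau_i\in[r]$ and a real \emph{weight} $\ell_i\ge0$. With $\tau_{m+1}=r+1$, we require that
\begin{equation}
\label{eq:cover}
\sum_{\substack{i<j\,:\; b\in A_i,\\ \tau_i\ge\tau_j-1}}\ell_i\ \ge\ 1
\qquad\text{for all } j\in[m+1] \text{ with } \tau_j\ge2 \text{ and all } b\in B_j\setminus A_j.
\end{equation}
The weight of the schedule is $\ell_1+\cdots+\ell_m$. We let $\rho_r(L)$ be the infimum of the weights of all $r$-schedules of all schemes for $L$, and $\rho_r(L)=\infty$ if there are none.
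\end{definition}

Informally, layer $i$ offers $H^{\ell_i}$ possible places for everything inside it, and the right place stays secret until round $\tau_i$. Letters of $A_i$ can be copied to the wrong places as decoys. A letter of $B_j\setminus A_j$ cannot be copied in layer $j$, so finding it would betray that layer. Condition~\eqref{eq:cover} says that the outer layers still supply $H$ decoys for this letter in round $\tau_j-1$.

\paragraph{An example: Two adjacent letters.}
The language $g^*uvg^*$ has a scheme with $A_1=\{g\}$, $x_1=u$, $a=g$ and $y_1=v$. This scheme has a $1$-schedule of weight $1$. It has no $2$-schedule, since nothing covers $u$ and $v$. Now consider
\[\{u,v\}^*\,\lb{1} g^*uvg^*\rb{1}\,\{u,v\}^*\qquad\text{and}\qquad u^*\,\lb{1} v^*\,\lb{2} g^*uvg^*\rb{2}\, v^*\rb{1}\, u^*,\]
where the brackets are letters. Give the new outer layers lifetime $1$, the layer $\{g\}$ lifetime $2$, and every layer weight $1$. We get $2$-schedules of weights $2$ and $3$. Section~\ref{sec:spectrum} shows that the exponents of these languages for two steps are $1/2$ and $1/3$.

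\paragraph{Basic properties.}
To \emph{delete} layer $i$, we replace both of its zones by the empty word and concatenate the adjacent words. The result is a scheme in which every other layer keeps its sets $A_j$ and $B_j$.

\begin{proposition}
\label{prop:rational}
If $\rho_r(L)$ is finite, then it is attained and rational. It can be computed from $r$ and an automaton for $L$.
\end{proposition}
\begin{proof}
Suppose that layers $i<i'$ have the same set $A_i=A_{i'}$ and the same lifetime. Add $\ell_{i'}$ to $\ell_i$ and delete layer $i'$. The total weight is unchanged, and no remaining sum in~\eqref{eq:cover} decreases. So we may assume $m\le r2^{|\Gamma|}$.

Both the property of being a scheme and the sets $B_i$ depend on the words $x_i,y_i$ only through their images under $\eta$ and $\al$. Hence we can list all sequences $(A_i,B_i,\tau_i)_{i\le m+1}$ that arise. For each of them, minimizing the weight is a linear program with coefficients $0$ and $1$.
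\end{proof}

\begin{proposition}
\label{prop:growth}
We have $\rho_1(L)\in\{1,\infty\}$. For all $r,s\ge1$,
\[\rho_{r+1}(L)\ge\rho_r(L)+1\qquad\text{and}\qquad \rho_{r+s}(L)\ge\rho_r(L)+\rho_{s+1}(L)-2.\]
\end{proposition}
\begin{proof}
For $r=1$, the only constraint is that the layers with $a\in A_i$ have total weight at least $1$. This gives the first claim.

Next, note that $B_i\not\subseteq A_i$ for every layer $i\le m$. Otherwise, let $z=x_i\cdots x_may_m\cdots y_i$ and let $z'$ be the same word without its central letter. Both lie in $A_i^*$, so $x_0\cdots x_{i-1}zz'y_{i-1}\cdots y_0$ belongs to both~\eqref{eq:with} and~\eqref{eq:without}, which is impossible.

Take an $(r+s)$-schedule. Call a layer \emph{early} if its lifetime is at most $s$, and \emph{late} otherwise. Deleting the early layers and lowering the other lifetimes by $s$ leaves an $r$-schedule. So the late layers weigh at least $\rho_r(L)$. It remains to show that the weight $e$ of the early layers satisfies $e\ge1$ and $e\ge\rho_{s+1}(L)-2$.

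By~\eqref{eq:cover} for the central letter, some layer $j'\le m$ has $a\in A_{j'}$ and lifetime $r+s$. Let $j\le j'$ be the first late layer. By~\eqref{eq:cover}, each letter of $B_j\setminus A_j$ is covered with weight at least $1$ by layers that precede $j$ and have lifetime $s$. There is such a letter, so $e\ge1$.

Now keep only the layers before $j$, together with $j$ and $j'$. Give $j'$ weight $1$ and lifetime $s+1$. If $j\ne j'$, give $j$ weight $1$ and lifetime $s$. The layers before $j$ cover $B_j\setminus A_j$. When $j\neq j'$, layer $j$ covers the remaining letters of $B_{j'}\subseteq B_j$. Layer $j'$ covers the central letter. This is an $(s+1)$-schedule of weight at most $e+2$.
\end{proof}

\section{Number of Heads vs Schedule Weight}
\label{sec:main}

We define the \emph{head exponent} of $L$ by
\[\alpha_r(L)=\begin{cases}1/\rho_r(L)&\text{if $L$ is in $\DA$, where } 1/\infty=0,\\ 1&\text{otherwise.}\end{cases}\]
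By Proposition~\ref{prop:rational}, it is a computable rational number.

\begin{theorem}
\label{thm:main}
Let $L$ be a regular language with a neutral letter, let $r\ge1$, and let $\alpha=\alpha_r(L)$. Then
\[\Omega(n^\alpha)\le\hd_r(L_n)\le\widetilde O(n^\alpha).\]
Moreover, for every large $n$ there is a distribution on $\Sigma^n$ on which any procedure with $r$ rounds of $H$ a-queries computes $L_n$ with probability at most $1/2+O(H/n^\alpha)$.
\end{theorem}

By averaging, the last statement also holds for randomized procedures. Together with Proposition~\ref{prop:growth}, the theorem gives the following two corollaries.

\begin{corollary}
\label{cor:gap}
Either $\hd_r(L_n)=\Theta(n)$ for every $r$, or $\alpha_r(L)\le1/r$ for every $r$. In both cases $\alpha_1(L)\in\{0,1\}$.
\end{corollary}

\begin{corollary}
Let $L\ne\emptyset,\Sigma^*$ be in $\DA$, and let $\beta>0$ differ from all the numbers $\alpha_r(L)$. For $H=\lceil n^\beta\rceil$ and all large $n$, we have $\rk^{(H)}(L_n)=\min\{r\ge1:\rho_r(L)>1/\beta\}$.
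\end{corollary}

For $L$ in $\DA$, Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:lower} and~\ref{lem:upper} below; the lower bounds are trivial when $\alpha=0$. For $L$ outside $\DA$, it follows from Lemma~\ref{lem:linear} and the bound $\hd_r(L_n)\le n$.

\subsection{From a schedule to a hard distribution}

\begin{lemma}
\label{lem:lower}
Suppose that a scheme for $L$ has an $r$-schedule of weight $\rho$. Then for every large $n$ there is a distribution on $\Sigma^n$ on which any procedure with $r$ rounds of $H$ a-queries computes $L_n$ with probability at most $1/2+O(H/n^{1/\rho})$.
\end{lemma}
\begin{proof}
\emph{The inputs.} For a real $N\ge1$, put $N_i=\lceil N^{\ell_i}\rceil$ for $i\in[m]$, and $N_{m+1}=2$. Define words
\[W_m=x_m\,a\,y_m,\qquad W_{i-1}=x_{i-1}\,(W_i)^{N_i}\,y_{i-1}\quad(i=m,\ldots,1).\]
We have $|W_0|\le CN^\rho$ for a constant $C$. Take $N=(n/C)^{1/\rho}$. All our inputs are obtained from $W_0$ by replacing some letters with $\square$ and padding to length $n$.

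A \emph{$b$-position} is a position where $W_0$ has the letter $b$. A position in a copy of $x_d$ or $y_d$ has an \emph{address} $(e_1,\ldots,e_d)$, where $e_i\in[N_i]$ tells which copy of $W_i$, within the enclosing copy of $W_{i-1}$, contains it. A central letter $a$ has address $(e_1,\ldots,e_m,1)$. We write $e_{<i}$ for $(e_1,\ldots,e_{i-1})$.

A \emph{table} $\gamma$ specifies a value $\gamma(e)\in[N_i]$ for each $i\in[m+1]$ and each $e\in[N_1]\times\cdots\times[N_{i-1}]$. It defines an input as follows. A $b$-position with address $(e_1,\ldots,e_d)$ keeps its letter if
\begin{equation}
\label{eq:keep}
e_i=\gamma(e_{<i})\qquad\text{for all } i\le d \text{ with } b\notin A_i,
\end{equation}
and becomes $\square$ otherwise.

Choose a table $\gamma$ and a sequence $\pi\in[N_1]\times\cdots\times[N_{m+1}]$ uniformly and independently. For $P\subseteq[m+1]$, let $\gamma^P$ be $\gamma$ with the entry at $\pi_{<i}$ overwritten by $\pi_i$ for each $i\in P$. Let $w^P$ be the input defined by $\gamma^P$. The hard distribution is that of $w^{[m+1]}$.

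In $w^{[m+1]}$, a position whose address is a prefix of $\pi$ keeps its letter. A position whose address first differs from $\pi$ at index $i$ keeps its letter only if that letter lies in $A_i$. So, ignoring $\square$, the input belongs to~\eqref{eq:with} if $\pi_{m+1}=1$, and to~\eqref{eq:without} if $\pi_{m+1}=2$. Deciding membership therefore amounts to guessing $\pi_{m+1}$.

We will use the following fact:
\begin{equation}
\label{eq:indep}
\text{given $\gamma^P$, the values $\pi_i$ with $i\notin P$ are uniform and independent.}
\end{equation}
To see it, generate $\gamma^P$ and $\pi$ for $i=1,2,\ldots$ in turn. Whatever has been generated so far, the entries of $\gamma^P$ for index $i$ are uniform and independent. The value $\pi_i$ is one of these entries if $i\in P$, and a fresh uniform value if $i\notin P$.

\medskip
\emph{The bad events.} Fix a procedure, which we may assume always uses all $r$ rounds. For $b\in\al(W_0)$, the \emph{$b$-answer} to an a-query is its first true assignment at a $b$-position. On our inputs, the $b$-answers for all $b$ together determine the answer.

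Let $\mathcal P_t$ consist of the sets $P\subseteq[m+1]$ that contain every $i$ with $\tau_i\le t$. Fix $t\in[r]$ and $b\in\al(W_0)$. Let $j$ be the first index with $\tau_j>t$ and $b\notin A_j$; it exists because $m+1$ qualifies. Let $Z$ be the set of $b$-positions whose address has length at least $j$ and begins with $\pi_{<j}$. For $P\in\mathcal P_t$, put
\[P^-=P\setminus\{i:\tau_i\ge t,\ b\in A_i\}\ \in\ \mathcal P_{t-1}.\]
For $h\in[H]$, the \emph{bad event} indexed by $(t,b,P,h)$ is that, in the run on $w^{P^-}$, the $b$-answer to the $h$-th query of round $t$ lies in $Z$.

This event is possible only if some $b$-position has an address of length at least $j$, that is, only if $b\in B_j$. The table $\gamma^{P^-}$ determines the whole run, and with it the address of this $b$-answer. By~\eqref{eq:indep}, the address begins with $\pi_{<j}$ with probability at most
\[\prod_{i<j\,:\;b\in A_i,\ \tau_i\ge t}\frac1{N_i}\ \le\ \frac1N.\]
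The inequality follows from~\eqref{eq:cover}, because $b\in B_j\setminus A_j$ and $\tau_j-1\ge t\ge1$. Hence some bad event occurs with probability at most $r|\Gamma|2^{m+1}H/N$.

\medskip
\emph{The runs agree.} Assume that no bad event occurs. We show by induction on $t$ that all inputs $w^P$ with $P\in\mathcal P_t$ receive the same answers in the first $t$ rounds. For $t=0$ there is nothing to prove.

For $t\ge1$, the induction hypothesis says that the queries of round $t$ are the same for all $P\in\mathcal P_{t-1}$. Fix one of these queries and a letter $b$, and take $j$ and $Z$ as above. Let $P\in\mathcal P_t$. By~\eqref{eq:keep}, the inputs $w^P$ and $w^{P^-}$ agree on all $b$-positions. So they have the same $b$-answer, and it lies outside $Z$.

Now let $P,Q\in\mathcal P_t$. They differ only in indices $i$ with $\tau_i>t$. Such an index affects $b$-positions only if $b\notin A_i$. In that case $i\ge j$, and only positions in $Z$ are affected. Thus $w^P$ and $w^Q$ agree on the $b$-positions outside $Z$. Each of their two $b$-answers is therefore true on both inputs, so the two coincide. This completes the induction.

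Both $[m]$ and $[m+1]$ belong to $\mathcal P_r$. Barring a bad event, the output on $w^{[m+1]}$ equals the output on $w^{[m]}$. The latter is independent of $\pi_{m+1}$. The probability of success is thus at most $1/2+r|\Gamma|2^{m+1}H/N$.
\end{proof}

\subsection{From a failed search to a schedule}
\label{sec:upper}

For upper bounds we may assume that $n=2^D$. Arrange the positions as the leaves of a complete binary tree, and identify each node with the interval below it. \emph{Level} $d\in[D]$ is the step from depth $d-1$ to depth $d$.

Choosing a preferred child at every inner node orders the positions: those under the preferred child come first. A \emph{search} for $b\in\Gamma$ is an a-query that starts with the assignments $(i,b)$ in this order. If $b$ occurs in the input, the search \emph{finds} the occurrence reached by walking down from the root and taking the preferred child whenever it contains $b$. If $b$ does not occur, we discard the answer.

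A \emph{plan} specifies the preferred children. It cuts the levels into intervals and gives each interval one of the following instructions:
\begin{itemize}
\item \textsf{left} or \textsf{right}: always prefer this child;
\item \textsf{first}$(c)$ or \textsf{last}$(c)$, for $c\in\Gamma$: among the occurrences of $c$ in the current node that were found in earlier rounds, take the first or the last one, and prefer the child containing it (prefer the left child if there are none);
\item an \emph{explicit} instruction: a string that says left or right for each level of the interval.
\end{itemize}
The \emph{cost} of a plan is the number of levels with explicit instructions. For fixed $k$, there are $O(2^\kappa D^{k})$ plans with at most $k$ intervals and cost at most $\kappa$.

\begin{lemma}
\label{lem:upper}
If $L$ is in $\DA$ and $\rho=\rho_r(L)$, then $\hd_r(L_n)=\widetilde O(n^{1/\rho})$.
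\end{lemma}
\begin{proof}
Put $k=|M|^22^{|\Gamma|}$ and $\lambda=\lfloor D/\rho\rfloor+1$, so that $D/\lambda<\rho$. In every round, search for every letter of $\Gamma$ with every plan that has at most $2k$ intervals and cost at most $\lambda+k$. This takes $O(2^\lambda D^{2k})=\widetilde O(n^{1/\rho})$ a-queries per round. Let $K_t$ be the set of positions found in the first $t$ rounds. Accept if the letters at $K_r$, read from left to right, form a word of $L$.

Suppose that this procedure errs on some input. Replace the non-neutral letters outside $K_r$ by $\square$, one at a time. This changes the outcome of no search, so the sets $K_t$ stay the same. One of the replacements changes membership in $L$. Hence there are an input $w$ and a position $p\notin K_r$, carrying a letter $a\in\Gamma$, whose erasure changes membership. From $w$ and $p$ we construct an $r$-schedule of weight at most $D/\lambda$, contradicting the definition of $\rho$.

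\medskip
\emph{The scheme.} In factors of $w$ we omit the letter $\square$. For each depth $d$, write $w=xzy$, where $z$ is the content of the ancestor of $p$ at depth $d$. Call $(\eta(x),\al(z),\eta(y))$ the \emph{state} at depth $d$. Set $d_1=0$. Let $d_i'$ be the largest depth with the same state as $d_i$, and let $d_{i+1}=d_i'+1$, until $d_m'=D$. The states at $d_1,\ldots,d_m$ are distinct, so $m\le k$.

Let $I_i$ and $J_i$ be the ancestors of $p$ at depths $d_i$ and $d_i'$. Let $u_i,v_i$ be the parts of $I_i$ to the left and to the right of $J_i$. For $i<m$, let $f_i,g_i$ be the parts of $J_i$ to the left and to the right of $I_{i+1}$. Thus
\[w=u_1f_1u_2\cdots f_{m-1}u_m\;a\;v_mg_{m-1}\cdots v_2g_1v_1.\]
Define $A_i=\al(u_i)\cap\al(v_i)$ for $i\in[m]$. Also put, for $0<i<m$,
\[x_0=u_1^\omega,\quad x_i=u_i^\omega f_iu_{i+1}^\omega,\quad x_m=u_m^\omega,\qquad
y_0=v_1^\omega,\quad y_i=v_{i+1}^\omega g_iv_i^\omega,\quad y_m=v_m^\omega.\]
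Let $x$ be the part of $w$ to the left of $I_i$. The states at $d_i$ and $d_i'$ agree, so $\eta(xu_i)=\eta(x)$. By~\eqref{eq:da}, for every $z\in A_i^*$,
\[\eta(x\,u_i^\omega zu_i^\omega)=\eta(xu_i^\omega)=\eta(xu_i).\]
Applying this for $i=1,\ldots,m$ shows that every word of $x_0A_1^*\cdots A_m^*x_m$ has the same image as the part of $w$ to the left of $p$. The right side is symmetric. Since erasing $p$ changes membership, we have a scheme.

The nodes $I_i$ and $J_i$ contain the same letters of $\Gamma$, so every letter of $B_i$ occurs in $J_i$. This remains true for $i=m+1$ if we put $J_{m+1}=\{p\}$.

\medskip
\emph{The schedule.} Say that layer $i$ is \emph{exposed after round $t$} if some position of $K_t\cap J_i$ carries a letter outside $A_i$. For $i\le m$, let $\tau_i$ be the first such $t$ in $[r-1]$, and let $\tau_i=r$ if there is none. Then no layer $j$ is exposed after round $\tau_j-1$. This includes $j=m+1$, because $p\notin K_r$. Put $\ell_i=(d_i'-d_i)/\lambda$. The total weight is at most $D/\lambda$.

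Suppose that~\eqref{eq:cover} fails for some $j$ and $b\in B_j\setminus A_j$, and let $t=\tau_j-1\ge1$. We describe a plan whose search for $b$ in round $t$ ends inside $J_j$. Every ancestor of $J_j$ contains $b$. So it is enough that, at each level above $J_j$, either the child towards $J_j$ is preferred or the other child contains no $b$. For $i\le\min\{j,m\}$, we treat the levels between $I_i$ and $J_i$ as follows.
\begin{itemize}
\item If $b\notin A_i$, use \textsf{left} when $b\notin\al(u_i)$. Otherwise $b\notin\al(v_i)$, and we use \textsf{right}.

\item If $b\in A_i$ and $\tau_i<t$, then an earlier round found a letter $c\notin A_i$ in $J_i$. When $c\notin\al(u_i)$, the first found $c$ in any node between $I_i$ and $J_i$ lies in $J_i$, so \textsf{first}$(c)$ leads to $J_i$. Otherwise $c\notin\al(v_i)$, and \textsf{last}$(c)$ does so.

\item If $b\in A_i$ and $\tau_i\ge t$, spell out the path explicitly. Here $i<j$, since $b\notin A_j$.
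\end{itemize}
The single levels between these intervals are also spelled out explicitly. Below $J_j$ we use \textsf{left}.

This plan has at most $2m\le2k$ intervals. Since~\eqref{eq:cover} fails, the third case accounts for fewer than $\lambda$ levels, so the cost is at most $\lambda+k$. The procedure therefore uses this plan in round $t$ and finds a $b$ in $J_j$. Then layer $j$ is exposed after round $\tau_j-1$, which is impossible. Hence~\eqref{eq:cover} holds, and we have the required schedule.
\end{proof}

\subsection{Languages outside $\DA$}

\begin{lemma}
\label{lem:linear}
If $L$ is not in $\DA$, then for every large $n$ there is a distribution on $\Sigma^n$ on which any procedure with $r$ rounds of $H$ a-queries computes $L_n$ with probability at most $1/2+O(H/n)$.
\end{lemma}
\begin{proof}
Take $u,z$ violating~\eqref{eq:da} and put $e=u^\omega$. Choose $x,y$ such that exactly one of $xey$ and $xezey$ lies in $L$. Call the words $\square^i\,e\,\square^{|e|+|z|-i}$, for $0\le i\le|e|+|z|$, \emph{ordinary blocks}, and let $c$ be their number. Call $\square^{|e|}z\,\square^{|e|}$ the \emph{special block}. Since $\al(z)\subseteq\al(e)$, every assignment that is true on the special block is true on some ordinary block.

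Let $w$ consist of $xe$, then $k=\Theta(n)$ independent uniform ordinary blocks, then $ey$ and padding. Obtain $w'$ by replacing a uniformly chosen block with the special one. Then $\eta(w)=\eta(xey)$ and $\eta(w')=\eta(xezey)$. The hard distribution picks $w$ or $w'$ by a fair coin.

Evaluate the $rH$ a-queries on $w$ one after another, by scanning their lists. Reveal a block when a scan first meets an assignment in it that some ordinary block would make true. Given the past, each revelation ends the current scan with probability at least $1/c$. So the expected number of revealed blocks is at most $crH$.

In an unrevealed block, every scanned assignment is false on all ordinary blocks, and hence on the special one. Thus the runs on $w$ and $w'$ differ with probability at most $crH/k$.
\end{proof}

\section{Which Exponents Occur}
\label{sec:spectrum}

For a given $r$, Corollary~\ref{cor:gap} and rationality are the only restrictions on the exponent.

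\begin{theorem}
\label{thm:spectrum}
For every $r\ge2$, the set of values of $\alpha_r(L)$ over all regular languages with a neutral letter is $\{1\}\cup(\mathbb{Q}\cap[0,1/r])$.
\end{theorem}
\begin{proof}
Parity violates~\eqref{eq:da} and has exponent $1$. The language $\Sigma^*$ has exponent $0$. Every rational number that is at least $r$ has the form $r-1+p/q$ with $p\ge2$ and $1\le q\le p$. For such $p,q$ we construct languages $L^{(r)}$ with $1/\alpha_r(L^{(r)})=r-1+p/q$.

Let $V=\{v_1,\ldots,v_p\}$, and let $E_1,\ldots,E_m$ be all its $q$-element subsets. Using a further letter $g$ and $2m$ distinct bracket letters, put
\[L^{(2)}=E_1^*\,\lb{1}E_2^*\,\lb{2}\cdots E_m^*\,\lb{m}\;g^*v_1v_2\cdots v_p\,g^*\rb{m}\,E_m^*\cdots\rb{2}\,E_2^*\rb{1}\,E_1^*.\]
If $\Gamma_r$ is the non-neutral alphabet of $L^{(r)}$, take two new letters $\langle$ and $\rangle$ and put
\[L^{(r+1)}=\Gamma_r^*\;\langle\;L^{(r)}\;\rangle\;\Gamma_r^*.\]
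The \emph{markers} of $L^{(2)}$ are its $2m$ brackets, and those of $L^{(r+1)}$ are the two new letters. Each marker of a language occurs exactly once in each of its words.

\medskip
\emph{Lower bound.} The expression for $L^{(2)}$ gives a scheme with layers $E_1,\ldots,E_m,\{g\}$, whose central letter is a $g$ placed between $v_1$ and $v_2$. Give each $E_i$ lifetime $1$ and weight $1/\binom{p-1}{q-1}$. Give $\{g\}$ lifetime $2$ and weight $1$. Every letter of $V$ is covered with weight exactly $1$, so this is a $2$-schedule of weight $p/q+1$.

To pass from $L^{(r)}$ to $L^{(r+1)}$, raise all lifetimes by $1$ and add the outer layer $\Gamma_r$, with lifetime $1$ and weight $1$. The only new constraints concern layers whose lifetime has become $2$, and the new layer satisfies them. So $L^{(r)}$ has an $r$-schedule of weight $r-1+p/q$, and Lemma~\ref{lem:lower} gives the lower bound.

\medskip
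\emph{Upper bound with the markers given.} We claim that, given one occurrence of each marker, $L^{(r)}$ can be decided in $r$ rounds of $O(1)$ a-queries.

For $r=2$, first find the first and last occurrence of every letter in each of the $2m+1$ factors cut out by the markers. We call this the \emph{format check}. It verifies everything except that no $g$ stands between $v_1$ and $v_p$ in the middle factor, and a second round checks that. For $r+1$, one round verifies that $\langle$ and $\rangle$ are unique and correctly ordered, and finds the markers of $L^{(r)}$ between them. The claim follows by induction. Here and below we reject whenever a marker is missing.

\medskip
\emph{Upper bound for $r=2$.} Let $n=2^D$ and $\lambda=\lceil qD/(p+q)\rceil$, and use the tree of Section~\ref{sec:upper}. In the first round, find an occurrence of each marker. Also search for each letter of $V$ with every plan that has at most $2m+2$ intervals and cost at most $\lambda+m$. Reject if more than $p$ positions with letters of $V$ are found in the middle factor. Otherwise, call a node a \emph{candidate} if it contains one of these positions or a found marker. There are $O(D)$ candidates.

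In the second round, perform the format check. In addition, for every inner node that is at most $\lambda$ levels below a candidate, find the last $g$ in its left child and the first $g$ in its right child. Each round takes $\widetilde O(2^\lambda)=\widetilde O(n^{q/(p+q)})$ a-queries.

Suppose that the format check succeeds. We then know the smallest node $J$ that contains the occurrences of $v_1$ and $v_p$ in the middle factor. The two queries for $J$, if they were asked, tell whether a $g$ stands between these occurrences. So it suffices to show that $J'$ is a candidate, where $J'$ is the ancestor $\lambda$ levels above $J$, or the root if there is no such ancestor. Its depth is at most $D-\lambda$.

Consider the left siblings of the nodes on the path to $J'$. At most $m$ of them contain a marker, and their levels cut the remaining levels of the path into at most $m+1$ intervals. Within one interval, the left siblings form a marker-free factor to the left of the middle $v_1$. This factor contains at most $q$ distinct letters of $V$. By averaging, there is a $v\in V$ such that the intervals whose factors contain $v$ have total length at most $(q/p)(D-\lambda)\le\lambda$.

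Spell out the path explicitly on these intervals and at the marker levels, and use \textsf{left} elsewhere. This plan was used in the first round. Since $J'$ contains $v$, the search found an occurrence of $v$ in $J'$. Either $J'$ contains a marker, or it lies in the middle factor together with this occurrence. In both cases it is a candidate.

\medskip
\emph{Upper bound for $r+1$.} Let $\rho=r-1+p/q$, and assume that $\hd_r(L^{(r)}_n)=\widetilde O(n^{1/\rho})$. Cut the input into $k=\lceil n^{1/(\rho+1)}\rceil$ blocks of length at most $\lceil n/k\rceil$. In the first round, find the first and last occurrence of each letter in each block. This locates $\langle$ and $\rangle$, and verifies that they are unique and correctly ordered.

If they lie in the same block, run the procedure for $L^{(r)}$ on the factor between them. It needs $\widetilde O((n/k)^{1/\rho})=\widetilde O(k)$ a-queries per round. If they lie in different blocks, then the factor between them consists of a suffix of a block, some whole blocks, and a prefix of a block. We have therefore found in it an occurrence of every letter it contains. In particular, the markers of $L^{(r)}$ are given, and $r$ more rounds of $O(1)$ a-queries suffice.
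\end{proof}

The example in the introduction is $L^{(2)}$ with $p=3$ and $q=2$. Its layer $\{g\}$ alone gives a $1$-schedule, so one step needs $\Theta(n)$ heads. Three steps need $O(1)$ heads, since the first of them can locate the markers.

\section{Heads for the $k$-th One}
\label{sec:kth}

The function $\one{k}_n$ maps a word of $\{0,1\}^n$ to the position of its $k$-th one, or to $n+1$ if there is no such position. By~\cite[Theorem~3]{BKS}, its $H$-head rank is $k$ for constant $H$ and large $n$. We find the number of heads at which this stops being true.

\begin{theorem}
For all fixed $k>r\ge1$, we have $\hd_r(\one{k}_n)=\Theta(\log n)$.
\end{theorem}
\begin{proof}
For the upper bound, take $O(\log n)$ subsets of $[n]$ with the following property: for every position $i$ and any at most $k-1$ other positions, some subset contains $i$ and none of the others. Random subsets work by a union bound, as in~\cite{KS}. In one round, ask for the leftmost one in each subset. Each of the first $k$ ones is returned by some query, and this determines the output.

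For the lower bound, suppose that $n\ge k2^{5Hr}$. After $t$ rounds we maintain a set $F$ of free positions, all others being fixed, such that:
\begin{itemize}
\item $|F|\ge n/2^{5Ht}$;
\item exactly $t$ fixed ones precede $F$, and all other fixed ones follow $F$;
\item the answers so far do not depend on the bits in $F$.
\end{itemize}
Initially $F=[n]$. Given the next $H$ queries, cut $F$ into $2^H+1$ consecutive blocks of nearly equal size. Color each $i\in F$ by the set of queries in which $(i,1)$ precedes $(i',1)$ for all $i'$ in later blocks. Choose a most frequent color in each block. Two blocks get the same choice. Let $s$ be a position of this color in the earlier block, and let $I$ be the set of positions of this color in the later block. Since $|F|\ge 2^{5H}$, we have $|I|\ge|F|/2^{4H}\ge2H$.

Fix $s$, and all positions in blocks after that of $I$, to $1$. Fix the rest of $F\setminus I$ to $0$. In each query, every $(i,1)$ with $i\in I$ is now preceded by a true fixed assignment. This is $(s,1)$ if the query belongs to the color, and an assignment from a later block if it does not.

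Finally, for each query, fix to $0$ the position of $I$ whose $0$-assignment comes first in that query. At least $|I|-H\ge|F|/2^{5H}$ positions remain free, and no answer depends on them. The invariant is preserved.

After $r$ rounds, $|F|\ge k$. Filling $F$ with $11\cdots1$ and with $01\cdots1$ gives the same answers but different positions of the $k$-th one. Hence $\hd_r(\one{k}_n)>\log_2(n/k)/(5r)$.
\end{proof}

\section{Final Remarks}
\label{sec:final}

For regular languages with a neutral letter, the trade-off between heads and CoT steps is governed by a covering problem, and fractional covers make its set of exponents infinite. Three questions remain. First, Theorem~\ref{thm:main} leaves a polylogarithmic factor, and we do not know whether it is ever needed when the exponent is positive. Second, Proposition~\ref{prop:growth} constrains the sequence $\alpha_1(L),\alpha_2(L),\ldots$, but we have not characterized the sequences that occur. Third, our proofs rely on the neutral letter, and the answer changes without it. The language $g^*uvg^*$ needs $\Theta(n)$ heads for one step when filler is allowed. Without filler, $O(1)$ heads suffice, because adjacency can be read off the positions of $u$ and $v$. We do not know whether every regular language has rational head exponents.

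\end{document}
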